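# Towards Understanding Why Midpoints Suffice in Mixup-style Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained only on the midpoints of pairs of examples is never shown an original example. Chidambaram et al. (2022) found that it nevertheless fits the original data about as quickly as standard training, and left the explanation open. We give one for kernel models, including infinitely wide bias-free ReLU networks. We solve their squared-loss gradient flow on the midpoints of $m=\mathrm{poly}(d)$ random points of the sphere in $\mathbb R^d$, for all labelings at once. At an explicit time of order $m$, which is the order that standard training needs, a deep ReLU network classifies more than 98.6% of the original points correctly, whatever their labels. For dot-product kernels, midpoint training and standard training even pass through the same nonlinear functions, on both training and test data. The reason is that Mixup labels are asymptotically unbiased for harmonic functions, and not just for linear ones. We also show that training for too long can misclassify up to 21% of a linearly separable dataset that has no approximate collinearity.

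## 1 Introduction

Mixup (Zhang et al., 2018) replaces training examples by convex combinations of pairs of examples, with the labels combined in the same proportions. Chidambaram et al. (2022) characterized the optimal classifier for this objective and showed that collinear points can make Mixup fail on the original data. They also proved that, for high-dimensional linear models, Mixup learns the same classifier as empirical risk minimization (ERM).

Their paper leaves two questions. The first is why linearly mixed labels should be suitable targets for a nonlinear model. The second, in their Section 2.5, is why training on what are essentially midpoints fits the *original* points at nearly the rate of ERM. They proved that generic points can be recovered from their midpoints, but that does not say what gradient descent does.

Both questions concern extrapolation. In high dimension, the midpoints of unit vectors lie in a thin shell of radius $1/\sqrt2$, far from every original point. A small training loss therefore places no constraint on the predictions of interest.

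**Main Contributions and Related Work.** Theorem 2.2 gives the trajectory of midpoint training in closed form, on the original training points and on unmixed test points. It holds at polynomial sample sizes of every degree, and the labels may be chosen after seeing the inputs. We use it to answer the question about rates (Theorem 2.4) and to find a new failure case (Proposition 2.5). In Section 3 we identify the Mixup-optimal classifier with a harmonic extension, and extend the equivalence with ERM from linear functions to polynomials of every fixed degree.

The closest optimization result is that of Chidambaram et al. (2023). They show that midpoint training of a convolutional network fits a particular multi-view distribution in polynomial time and learns more of its features than ERM. Zou et al. (2023) study a related model. Those analyses allow feature learning, which ours does not, but they rely on labels determined by planted features. Carratino et al. (2022) show that Mixup leaves linear least squares unchanged. Liu et al. (2023) observe that long Mixup training can hurt test error, and explain this through label noise in a random feature model.

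The splitting of a kernel into low-degree polynomials and a nearly diagonal remainder is due to Ghorbani et al. (2021) and Mei et al. (2022). Ghosh et al. (2022) used it to describe the ERM dynamics. These works treat independent samples from the test distribution, whereas our training points are dependent and have a different distribution. Section 3.1 is a probabilistic form of a theorem of Malmheden (1934); see Agranovsky et al. (2010).

## 2 Midpoint Training and Empirical Risk Minimization

We first solve the dynamics, and then read off how quickly and how well the original data are fit.

### 2.1 Setup

Let $x_1,\dots,x_m$ be independent and uniform on the unit sphere $\mathbb S\subset\mathbb R^d$, with labels $y\in\mathbb R^m$. Put $z_{ab}=(x_a+x_b)/2$.

**Assumption 2.1.** For a fixed integer $\ell\ge1$ and a fixed $\delta\in(0,\frac12)$, we have $d^{\ell+\delta}\le m\le d^{\ell+1-\delta}$. The function $\kappa(u)=\sum_n c_nu^n$ is fixed, with $c_n\ge0$, $\kappa(1)<\infty$ and $c_0,\dots,c_{2\ell}>0$.

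We consider two kernels on the unit ball that agree on $\mathbb S$:

$$\text{dot-product: } K(z,z')=\kappa(\langle z,z'\rangle),\qquad \text{homogeneous: } K(z,z')=|z||z'|\,\kappa\Big(\frac{\langle z,z'\rangle}{|z||z'|}\Big).$$

The neural tangent kernel (Jacot et al., 2018) of a fully connected bias-free ReLU network is homogeneous. With two or more hidden layers, all its $c_n$ are positive. With one hidden layer, it satisfies Assumption 2.1 for $\ell=1$.

Let $H$ be the reproducing kernel Hilbert space of $K$. Let $f_t^{erm}$ and $f_t^{mix}$ be the gradient flows in $H$, started at zero, of

$$J(f)=\frac1{2m}\sum_a(f(x_a)-y_a)^2,\qquad J_{mix}(f)=\frac1{2m(m-1)}\sum_{a\ne b}\Big(f(z_{ab})-\frac{y_a+y_b}2\Big)^2.$$

No point is mixed with itself. Both losses are averages, so a time of order $m$ is the continuous analogue of a constant number of epochs.

Write $\langle y,y'\rangle_m=\frac1m\sum_a y_ay'_a$ and $f|_X=(f(x_a))_a$. Let $\mathcal H_k$ be the space of harmonic homogeneous polynomials of degree $k$, with the $L^2$ norm of the uniform probability measure on $\mathbb S$. The degree-$k$ component $P_ky\in\mathcal H_k$ of the labels is defined by
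$$\langle P_ky,Y\rangle=\langle y,Y|_X\rangle_m\quad\text{for all }Y\in\mathcal H_k.$$
Set $\Pi_ky=(P_ky)|_X$ for $k\le\ell$, and $\Pi_*=I-\sum_{k\le\ell}\Pi_k$. Limits are taken as $d\to\infty$, and "with high probability" means with probability tending to one.

### 2.2 The Midpoint Trajectory

Put $\kappa_>(u)=\sum_{n>\ell}c_nu^n$, $\mu_k=c_kk!/d^k$ and $D_jF=F^{(j)}(\frac12)/j!$. The kernel enters through the following quantities.

| | dot-product | homogeneous |
|---|---|---|
| $\varphi(s)$ | $\kappa_>(s/2)$ | $\sqrt{s/2}\,\kappa_>(\sqrt{s/2})$ |
| $\rho_k$ | $2^{-k}$ | $1/2$ |
| $\omega_k$ | $1$ | $2^{(1-k)/2}$ |
| $\chi_k$ | $\sum_{j\le(\ell-k)/2}2^{-j}D_j\varphi/\varphi(\frac12)$ | $2^{(1-k)/2}$ |

Let $\gamma=\varphi(\frac12)$ and $\beta=\varphi(1)/(2\gamma)$. A termwise comparison gives $\beta\ge2^{\ell/2}>1$ for both kernels. Finally, set

$$M_k(t)=1-e^{-2\gamma\theta_kt/m},\qquad\theta_0=0,\quad\theta_k=1-2^{1-k}\ \ (1\le k\le\ell),\quad\theta_*=1.$$

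**Theorem 2.2.** Suppose Assumption 2.1 holds, fix $T>0$, and define
$$g_t=\sum_{k\le\ell}\Big[\omega_k\big(1-e^{-\rho_k\mu_kt}\big)-\chi_kM_k(t)\Big]P_ky.$$
With high probability, uniformly over all $t\le Tm$ and all $y$ with $\|y\|_m\le1$,
$$\|f_t^{mix}-g_t\|_{L^2(\mathbb S)}=o(1),\qquad\Big\|f_t^{mix}|_X-g_t|_X-\beta\sum_{k\in\{0,\dots,\ell,*\}}M_k(t)\,\Pi_ky\Big\|_m=o(1).$$

**Proof Sketch.** Up to time $Tm$, the high-degree part of the model behaves as if it had one parameter per *original point*. It stores a label $v_a$ for each $x_a$, and outputs $(v_a+v_b)/2$ at $z_{ab}$ and $\beta v_a$ at $x_a$.

The low-degree part is more delicate. The polynomial $d^{j/2}(|z|^2-\frac12)^j$ has size of order one on the midpoints and of order $d^{j/2}$ on $\mathbb S$, so ordinary concentration bounds do not suffice. We test the optimality conditions against functions that extract radial derivatives from the thin shell. This produces a triangular linear system that is uniformly well conditioned.

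For comparison, we record the ERM trajectory. It is essentially known (Ghosh et al., 2022), and we prove the uniform version that we need.

**Proposition 2.3.** In the same sense, $f_t^{erm}$ is approximated in $L^2(\mathbb S)$ by $\sum_{k\le\ell}(1-e^{-\mu_kt})P_ky$. On the training points there is the additional term $(1-e^{-\kappa_>(1)t/m})\Pi_*y$.

### 2.3 The Rate of Fitting the Original Data

For $y\in\{\pm1\}^m$, the *original training error* of $f$ is the fraction of indices with $y_af(x_a)\le0$.

**Theorem 2.4.** Suppose Assumption 2.1 holds, and let $\tau_*=\frac1{2\gamma}\log\frac\beta{\beta-1}$. With high probability, for every $y\in\{\pm1\}^m$, the original training error of $f^{mix}_{\tau_*m}$ is

- at most $1/75$ for the homogeneous kernel;
- at most $1/9+o(1)$ for the dot-product kernel;
- $o(1)$ for either kernel if $\ell=1$.

Conversely, there are labelings on which $f_t^{erm}$ has error at least $1/4-o(1)$ whenever $1\le t=o(m)$.

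**Proof Sketch.** Theorem 2.2 multiplies each component $\Pi_ky$ by a scalar. For the homogeneous kernel at time $\tau_*m$, every scalar except that of the constant component lies in $[1,\frac54]$.

Thus midpoint training matches the worst-case fitting time of ERM up to a constant, although it has $\binom m2$ distinct training points and none of them is an original. The constant $\tau_*$ depends only on $\kappa$ and $\ell$. For one ReLU hidden layer, $\kappa(u)=u+(2u\arcsin u+\sqrt{1-u^2})/\pi$, and $\ell=1$ gives $\beta\approx1.48$ and $\tau_*\approx9.0$.

### 2.4 A Failure Case Without Collinearity

The stopping time matters. With high probability all $|\langle x_a,x_b\rangle|$ with $a\ne b$ are $o(1)$, so each point is at distance at least $1-o(1)$ from every segment between other points. Even so, errors appear later in training.

**Proposition 2.5.** Take the homogeneous kernel, and let $y_a$ be the sign of the first coordinate of $x_a$. As $d\to\infty$ and then $\tau\to\infty$, the original training error of $f^{mix}_{\tau m}$ converges in probability to
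$$\mathbb P\Big(|G|>\sqrt{\tfrac\pi2}\,\frac\beta{\beta-1}\Big),\qquad G\sim\mathcal N(0,1).$$

**Proof Sketch.** The prediction tends to $L+\beta(y-L)$, where $L=\Pi_1y$ is the linear fit. Where $L$ overshoots the label, the amplified correction can reverse the sign.

The misclassified points are the ones *farthest* from the true decision boundary. Their fraction is about $0.01\%$ in the example above, and it approaches $\mathbb P(|G|>\sqrt{\pi/2})\approx21\%$ as $\ell\to\infty$.

## 3 Generalization Properties of Midpoint Classifiers

We now explain why $\omega_k=1$ for dot-product kernels, and what this means for test data.

### 3.1 The Mixup-optimal Classifier Is Harmonic

Let $(X,y)$ and $(X',y')$ be i.i.d., with $X$ uniform on $\mathbb S$ and $y$ bounded. Write $\eta(x)=\mathbb E[y\mid X=x]$. For an independent mixing weight $\lambda$, the Mixup-optimal prediction is
$$h(z)=\mathbb E\big[\lambda y+(1-\lambda)y'\ \big|\ \lambda X+(1-\lambda)X'=z\big].$$
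This is optimal for the squared loss and, when $y\in\{0,1\}$, for the cross-entropy.

**Theorem 3.1.** Let $d\ge3$. If $\lambda\sim\mathrm{Beta}(\frac d2-1,\frac d2-1)$, then $h$ is exactly the harmonic extension of $\eta$ to the unit ball. If $\lambda=\frac12$ and $\eta\in\mathcal H_k$, then $h(rx)=(r^k+O_k(1/d))\,\eta(x)$ for $x\in\mathbb S$ and $0<r<1$.

**Proof Sketch.** The label weight that $z$ receives from a point $x$ can be computed explicitly. For this Beta distribution it is the Poisson kernel.

A mixed label is therefore a noisy observation of the harmonic extension of $\eta$, with no bias for this Beta distribution and vanishing bias for midpoints. This holds however nonlinear $\eta$ is. A model that continues what it learns harmonically from the shell to $\mathbb S$ will recover $\eta$.

### 3.2 When Midpoint Training Learns the Same Function

Gradient flow with a dot-product kernel performs this continuation.

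**Theorem 3.2.** Suppose Assumption 2.1 holds and take the dot-product kernel. Let $0\le n\le\ell$, and suppose that $t/d^n\to\infty$ and $t=o(\min\{d^{n+1},m\})$. With high probability, uniformly over $\|y\|_m\le1$,
$$\|f_t^{mix}-f_t^{erm}\|_{L^2(\mathbb S)}+\|(f_t^{mix}-f_t^{erm})|_X\|_m=o(1).$$
If the examples are i.i.d. with uniformly bounded labels, both functions are within $o(1)$ in $L^2(\mathbb S)$ of the best approximation to $\eta$ by a polynomial of degree at most $n$.

**Proof Sketch.** In this window both trajectories equal $\sum_{k\le n}P_ky+o(1)$.

Taking $n=\ell$, midpoint training asymptotically attains the smallest squared test error that ERM attains at any time $t\le Tm$, from the same sample. The homogeneous kernel instead multiplies the degree-$k$ component by $2^{(1-k)/2}$.

**Remark 3.3.** A small change of architecture removes this bias. In a network with one hidden layer, replace $\sigma(\langle w,z\rangle)$ by $\mathbb E_G\,\sigma(\langle w,z\rangle+\sqrt{1-|z|^2}\,G)$. Nothing changes on $\mathbb S$. For $w\sim\mathcal N(0,I)$ and independent noises, the arguments at $z$ and $z'$ are standard Gaussians with correlation $\langle z,z'\rangle$. The tangent kernel is therefore the dot-product kernel with the same $\kappa$.

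## 4 Conclusion

In the model studied here, midpoints suffice for two reasons. Low-degree structure survives mixing because mixed labels observe its harmonic extension. The rest is memorized one original point at a time, which takes time of order $m$. Our dynamical results are limited to spherical data, the squared loss and the kernel regime. It remains open to extend them to the cross-entropy and to networks that learn features.

## A Review of Definitions and Standard Facts

Constants may depend on $\kappa,\ell,\delta,T$. The constant $c>0$ may decrease from line to line. We turn expectation bounds into high-probability bounds by Markov's inequality without further comment. The symbol $\operatorname{avg}$ denotes an average, and $X,X'$ are fresh uniform points of $\mathbb S$.

**Spherical harmonics.** Let $N_k=\dim\mathcal H_k$, and let $\mathbf Y_k$ be a vector listing an orthonormal basis. On $\mathbb S$ we have $\mathbf Y_k(x)^\top\mathbf Y_k(x')=N_kQ_k(\langle x,x'\rangle)$, where $Q_k$ is the Gegenbauer polynomial with $Q_k(1)=1$. It satisfies $|Q_k|\le1$ on $[-1,1]$ and has the parity of $k$.

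For fixed $k$, we have $N_k=(1+O(1/d))d^k/k!$. The leading coefficient of $Q_k$ is $1+O(1/d)$, and its coefficient of $u^{k-2i}$ is $O(d^{-i})$. With $U=\langle X,X'\rangle$,
$$u^n=\sum_{k+2j=n}\Lambda_{k,j}N_kQ_k(u),\qquad\Lambda_{k,j}=\mathbb E[U^nQ_k(U)]=\frac{n!}{2^jj!\prod_{i=0}^{k+j-1}(d+2i)}.$$
In particular, $\Lambda_{k,j}=O(d^{-\ell-1})$ uniformly over $k+j>\ell$. For $n<2\ell+2$ this follows from the formula, and otherwise from $\Lambda_{k,j}\le\mathbb EU^{2\ell+2}$.

**The space $H$.** Throughout, $s=|z|^2$.

- For the dot-product kernel, put $e_{k,j}(s)=s^j$ and $\mu_{k,j}=c_{k+2j}\Lambda_{k,j}$.
- For the homogeneous kernel, only $j=0$ occurs. Put $e_{k,0}(s)=s^{(1-k)/2}$ and $\mu_{k,0}=\sum_ic_{k+2i}\Lambda_{k,i}$.

In both cases $K(z,z')=\sum\mu_{k,j}e_{k,j}(s)e_{k,j}(s')\mathbf Y_k(z)^\top\mathbf Y_k(z')$. Hence the elements of $H$ are
$$f(z)=\sum_{k,j}e_{k,j}(s)f_{k,j}(z),\qquad f_{k,j}\in\mathcal H_k,\qquad\|f\|_H^2=\sum_{k,j}\|f_{k,j}\|^2/\mu_{k,j}.$$
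We have $e_{k,j}(s)^2s^k\le1$ and $\sum\mu_{k,j}N_k=\kappa(1)$.

Call $(k,j)$ *low* if $k+j\le\ell$. For low indices, $\mu_{k,j}\asymp d^{-k-j}$ and $\mu_{k,0}=(1+O(1/d))\mu_k$. Uniformly in $k$,
$$\sum_{j:\,k+j>\ell}\mu_{k,j}=O(d^{-\ell-1}).\tag{1}$$

Split $f=f_L+f_R$ orthogonally into its low terms and its remainder. Write
$$|f_L|=\sum_{\text{low}}\|f_{k,j}\|,\qquad p_k(s)=\sum_{j\le\ell-k}e_{k,j}(s)f_{k,j}\in\mathcal H_k.$$
Let $\Phi$ be the feature map of the remainder, so that $f_R(z)=\langle f_R,\Phi(z)\rangle_H$ and $\|\Phi(z)\|_H^2\le\kappa(1)$. By (1) and Cauchy–Schwarz,
$$\big\|\mathbb E\,\Phi(\sqrt sX)^{\otimes2}\big\|=O(d^{-\ell-1})\qquad(0\le s\le1).\tag{2}$$

**Midpoints.** For $x\in\mathbb S$, let $Z_s(x)=sx+\sqrt{s(1-s)}\,\xi$, where $\xi$ is a uniform unit vector orthogonal to $x$. Then $(x+X')/2$ has the law of $Z_s(x)$ with an independent $s\sim\nu=\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$. Also, $Z_s(X)$ has the law of $\sqrt sX$. The Funk–Hecke formula gives
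$$\mathbb EY(Z_s(x))=q_k(s)Y(x)\quad(Y\in\mathcal H_k),\qquad q_k(s)=s^{k/2}Q_k(\sqrt s).$$
For fixed $k$, the difference $q_k(s)-s^k$ is a polynomial with coefficients $O(1/d)$. Define
$$\Psi_s(x)=\mathbb E\,\Phi(Z_s(x)),\qquad\Psi(x)=\int\Psi_s(x)\,d\nu(s).$$

**Concentration.** Let $A_1,\dots,A_n$ be i.i.d. positive semidefinite operators with norm at most $L$ and trace at most $L'$. In finite dimension, $\mathbb E\operatorname{tr}e^{\sum A_i/L}\le\operatorname{tr}e^{2n\mathbb EA_1/L}$ (Tropp, 2012, Lemmas 3.4 and 5.8). Subtracting the dimension and using $e^u-1\le ue^u$ gives
$$\mathbb Ee^{\|\sum A_i\|/L}\le\Big(1+\frac{2nL'}L\Big)e^{2n\|\mathbb EA_1\|/L},\qquad\mathbb E\|\operatorname{avg}A_i\|\le2\|\mathbb EA_1\|+\frac Ln\log\Big(1+\frac{2nL'}L\Big).\tag{3}$$
These bounds extend to Hilbert spaces by finite-dimensional compression.

For $N\times N$ matrices with $\|\mathbb EA_1\|\le1$ and $n\ge L\log 2N$, the matrix Bernstein inequality (Tropp, 2012) gives $\mathbb E\|\operatorname{avg}A_i-\mathbb EA_1\|=O(\sqrt{L\log(2N)/n})$.

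Finally, for symmetric $F$ with values in a Hilbert space, Hoeffding's decomposition reads
$$\operatorname{avg}_{a\ne b}F(x_a,x_b)=2\operatorname{avg}_a\mathbb E_{X'}F(x_a,X')-\mathbb EF+R,\qquad\mathbb E\|R\|^2\le\frac{2\,\mathbb E\|F\|^2}{m(m-1)}.\tag{4}$$

## B Full Proofs for Section 2

### B.1 Proof of Theorem 2.2

**Notation.** For arrays indexed by $a\ne b$, let $\langle r,r'\rangle_D=\operatorname{avg}r_{ab}r'_{ab}$, and let $\bar r_a=\operatorname{avg}_{b\ne a}r_{ab}$ be the row mean. Put $(Sf)_{ab}=f(z_{ab})$ and $(By)_{ab}=(y_a+y_b)/2$. Errors in vectors and arrays are measured in $\|\cdot\|_m$ and $\|\cdot\|_D$. Pairings are extended bilinearly to complex arguments.

For the dot-product kernel, we may assume that $c_n=0$ for $n>n_0=\lceil\log^2d\rceil$. Indeed, with high probability all $|z_{ab}|^2\le\frac34$. Truncation then changes each $K(z,z_{ab})$ with $|z|\le1$ by $O((3/4)^{n_0/2})$. Since $f_t^{mix}=S^*\int_0^te^{-uSS^*}By\,du$, the predictions change by at most $O(t+t^2)$ times this amount, which is $o(1)$. The function $\varphi$ and its derivatives of fixed order change by $o(1)$ uniformly on $[0,1]$.

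**Lemma B.1.** With high probability, the following hold uniformly.

**(a)** For $k,k'\le\ell$ and $Y\in\mathcal H_{k'}$, we have $P_k(Y|_X)=\mathbf 1_{k=k'}Y+o(\|Y\|)$. Hence the symmetric operators $\Pi_k$, including $\Pi_*$, satisfy $\Pi_k\Pi_{k'}=\mathbf 1_{k=k'}\Pi_k+o(1)$.

**(b)** Let $r$ be a symmetric array with $\|r\|_D\le2$, and let $\varepsilon\in\mathbb C$ satisfy $|\varepsilon|m\ge1/(2T)$. Put $f_R=\varepsilon^{-1}\operatorname{avg}r_{ab}\Phi(z_{ab})$ and $v=4\gamma\bar r/(\varepsilon m)$. Then
$$\|f_R\|_{L^2(\mathbb S)}=o(1),\qquad f_R|_X=\beta v+o(1),\qquad Sf_R=Bv+o(1).$$

**(c)** For every $f_L$, the row mean of $Sf_L$ is $\sum_{k\le\ell}2^{-k}p_k(\tfrac12)|_X+o(|f_L|)$.

**(d)** For each low $(k,j)$ there are a function $w$ in the span of $e_{k,0},\dots,e_{k,j}$ and a positive number $\sigma_{k,j}\asymp d^{k+2j}$, with $\omega_k\sigma_{k,0}=1/(\rho_k\mu_{k,0})$, for which the following holds. Let $Y\in\mathcal H_k$ have unit norm and put $g(z)=w(s)Y(z)$. For $\|y\|_m\le1$, every $f_L$, and $f_R$ as in (b),
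$$\begin{aligned}
\langle f_L,g\rangle_H&=\sigma_{k,j}\big(\langle f_{k,j},Y\rangle+o(|f_L|)\big),&\langle By,Sg\rangle_D&=\mathbf 1_{j=0}\langle P_ky,Y\rangle+o(1),\\
\langle Sf_L,Sg\rangle_D&=\langle D_jp_k,Y\rangle+o(|f_L|),&\langle Sf_R,Sg\rangle_D&=\gamma^{-1}D_j\varphi\,\langle P_kv,Y\rangle+o(1).
\end{aligned}$$

*Proof of Theorem 2.2.* **Part I: Reduction to a complex ridge.** Let $\Gamma$ be the contour $\{1+ue^{\pm3\pi i/4}:u\ge0\}$, oriented upward. For $a\ge0$, the residue theorem gives
$$\frac1{2\pi i}\int_\Gamma\frac{e^\zeta}{\zeta}\,\frac{d\zeta}{a+\zeta/t}=\int_0^te^{-au}\,du.\tag{5}$$
Therefore $f_t^{mix}=\frac1{2\pi i}\int_\Gamma\frac{e^\zeta}\zeta f^{\zeta/t}\,d\zeta$, where $f^\varepsilon=(S^*S+\varepsilon)^{-1}S^*By$.

The weight $e^\zeta/\zeta$ is absolutely integrable on $\Gamma$. It thus suffices to approximate $f=f^\varepsilon$ uniformly over $|\arg\varepsilon|\le3\pi/4$ and $|\varepsilon|m\ge1/(2T)$. In this sector, $|a+\varepsilon|\ge\max(a,|\varepsilon|)/\sqrt2$ for all $a\ge0$.

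The residual $r=By-Sf=\varepsilon(SS^*+\varepsilon)^{-1}By$ is symmetric and has norm at most $\sqrt2$. It satisfies $\varepsilon f=S^*r$. Hence $f_R$ has the form in Lemma B.1(b), with $\|v\|_m=O(1)$.

**Part II: The low-degree terms.** Pair $\varepsilon f=S^*r$ with the functions $g$ of Lemma B.1(d). For every low $(k,j)$ we obtain
$$\varepsilon\sigma_{k,j}f_{k,j}+D_jp_k=\mathbf 1_{j=0}P_ky-\frac{D_j\varphi}\gamma P_kv+o\big((1+|\varepsilon|\sigma_{k,j})(1+|f_L|)\big).\tag{6}$$
Here $D_jp_k$ equals $f_{k,j}/\omega_k$ plus a fixed linear combination of the $f_{k,i}$ with $i>j$.

Divide row $(k,j)$ by $\varepsilon\sigma_{k,j}+1/\omega_k$, whose modulus is of order $1+|\varepsilon|\sigma_{k,j}$. The result is a triangular system of fixed size, with unit diagonal, bounded scalar coefficients and errors $o(1+|f_L|)$. It follows that $|f_L|=O(1)$, and that dropping the errors changes the solution by $o(1)$.

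We solve separately for the two forcing terms. The term containing $y$ contributes only to $f_{k,0}$, and its contribution is
$$\omega_k\frac{\rho_k\mu_{k,0}}{\rho_k\mu_{k,0}+\varepsilon}P_ky.$$

If $|\varepsilon|m\ge d^{\delta/2}$, then $v=o(1)$ and the other term is negligible. Otherwise, Assumption 2.1 shows that $|\varepsilon|\sigma_{k,j}\to0$ for $k+2j\le\ell$, and that $|\varepsilon|\sigma_{k,j}\to\infty$ for $k+2j>\ell$. Up to $o(1)$, system (6) then has the following solution.

- For the dot-product kernel, $p_k$ is the Taylor polynomial at $\frac12$, of degree $\lfloor(\ell-k)/2\rfloor$, of $P_ky-\gamma^{-1}\varphi(s)P_kv$.
- For the homogeneous kernel, $p_k(s)=\omega_ke_{k,0}(s)P_k(y-v)$.

In both ranges of $\varepsilon$ we therefore have
$$p_k(1)=\omega_k\frac{\rho_k\mu_k}{\rho_k\mu_k+\varepsilon}P_ky-\chi_kP_kv+o(1).\tag{7}$$
In the second range we also have $p_k(\frac12)=P_k(y-v)+o(1)$.

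**Part III: The stored labels.** Suppose $|\varepsilon|m<d^{\delta/2}$. By Lemma B.1(b), $r=B(y-v)-Sf_L+o(1)$. Taking row means and using Lemma B.1(c),
$$\bar r=\Big(\tfrac12I+\tfrac12\Pi_0-\sum_{k\le\ell}2^{-k}\Pi_k\Big)(y-v)+o(1)=\tfrac12\sum_{k\in\{0,\dots,\ell,*\}}\theta_k\Pi_k(y-v)+o(1).$$
Substitute this into $\varepsilon mv=4\gamma\bar r$ and apply $\Pi_k$. Since $|\varepsilon m+2\gamma\theta_k|$ is bounded below,
$$\Pi_kv=\frac{2\gamma\theta_k/m}{2\gamma\theta_k/m+\varepsilon}\,\Pi_ky+o(1).\tag{8}$$
This also holds when $|\varepsilon|m\ge d^{\delta/2}$, because both sides are then $o(1)$. By Lemma B.1(a), it holds with $P_k$ in place of $\Pi_k$ for $k\le\ell$.

Finally, Lemma B.1(b) gives $f=\sum_kp_k(1)+o(1)$ in $L^2(\mathbb S)$, and $f|_X=\sum_kp_k(1)|_X+\beta v+o(1)$. Insert (7) and (8). By (5), integration over $\Gamma$ turns each factor $a/(a+\varepsilon)$ into $1-e^{-at}$. This is the claimed formula. ∎

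### B.2 Proofs of Supporting Lemmas

Let $\mathbf Y=(\mathbf Y_0,\dots,\mathbf Y_\ell)$, and define
$$C_s=\operatorname{avg}_a\mathbb E_\xi\,\mathbf Y(Z_s(x_a))^{\otimes2},\qquad V_s=\operatorname{avg}_a\operatorname{Cov}_\xi\Phi(Z_s(x_a)),$$
$$\Xi(x,x')=\Phi\big(\tfrac{x+x'}2\big)-\Psi(x)-\Psi(x'),\qquad \mathcal G(s,s')=\langle\Psi_s(x),\Psi_{s'}(x)\rangle_H.$$
The last quantity does not depend on $x$. The matrix $\mathbb EC_s$ is block diagonal with blocks $s^kI$.

**Lemma B.2.** The following hold uniformly in $s,s'\in[0,1]$.

1. $\mathbb E\|C_s-\mathbb EC_s\|=O(d^{-c})$.
2. $\mathcal G(s,s')=\varphi(s)+O(d^{-1/2}+|s'-\frac12|)$ and $\mathcal G(1,1)=\kappa_>(1)+O(1/d)$.
3. With high probability, for all $s,s'$ at once, the matrix $(\langle\Psi_s(x_a),\Psi_{s'}(x_b)\rangle_H)_{a,b}$ is within $O(d^{-c})$ of $\mathcal G(s,s')I$ in operator norm.
4. $\mathbb E\|V_s\|=O(d^{-c}/m)$.
5. $\mathbb E\|\operatorname{avg}_{a\ne b}\Xi(x_a,x_b)^{\otimes2}\|=O(d^{-c}/m)$.

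*Proof.* **Item 1.** Apply the matrix Bernstein inequality with $L=\sum_{k\le\ell}N_k=O(d^\ell)$.

**Item 2.** For low indices, $\mu_{k,j}N_k=c_k\mathbf 1_{j=0}+O(1/d)$. So the kernel of $\Phi$ is uniformly within $O(1/d)$ of the kernel obtained by replacing $\kappa$ with $\kappa_>$. This gives $\mathcal G(1,1)$.

For independent $\xi,\xi'$, the inner product of $Z_s(x)$ and $Z_{s'}(x)$ is $ss'+\sqrt{ss'(1-s)(1-s')}\,\langle\xi,\xi'\rangle$. The function $\kappa_>$ is bounded on $[-1,1]$ and Lipschitz on $[-0.9,0.9]$. The kernel at this pair is therefore $\varphi(s)+O(1/d+|\langle\xi,\xi'\rangle|+|s'-\frac12|)$. Now take expectations.

**Item 3.** Let $W_k=(Q_k(\langle x_a,x_b\rangle))_{a,b}$. The matrix in question is $\sum_kb_kW_k$, where
$$b_k=N_kq_k(s)q_k(s')\sum_{j:\,k+j>\ell}\mu_{k,j}e_{k,j}(s)e_{k,j}(s').$$
We have $\sum b_k=\mathcal G(s,s')$ and $\sum|b_k|\le\kappa(1)$.

For $k\le\ell$, item 1 with $s=1$ gives $\|W_k\|\le2m/N_k$, and (1) gives $b_k=O(N_kd^{-\ell-1})$. Thus $\|b_k(W_k-I)\|=O(d^{-\delta})$. It remains to show that $\sup_{k>\ell}\|W_k-I\|=O(d^{-c})$.

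For $d\ge5$ we have $N_{k+1}/N_k\ge(k+3)/(k+1)$. Hence
$$\sum_{k\ge2\ell+3}\mathbb E\|W_k-I\|_F^2\le m^2\sum_{k\ge2\ell+3}N_k^{-1}=O(m^2d^{-2\ell-3})=O(1/d).$$

For each of the finitely many remaining $k$, we use decoupling, as in Mei et al. (2022). The matrix $\Delta=W_k-I$ is four times the average of its restrictions $\Delta_{E\times E^c}$ over all index sets $E$. Given the points in $E^c$, the rows of this restriction are i.i.d., with second moment matrix $(W_k)_{E^c\times E^c}/N_k$.

Outside an event of superpolynomially small probability, all $|\langle x_a,x_b\rangle|$ with $a\ne b$ are at most $d^{-1/2}\log d$. Each row then has squared norm $O(md^{-k}\log^{2k}d)\le d^{-\delta/2}$. Apply (3) to the outer products of the rows, truncated at this level. This gives
$$(\mathbb E\|\Delta\|)^2\le16\max_E\mathbb E\|\Delta_{E\times E^c}\|^2\le\frac{32m}{N_k}\big(1+\mathbb E\|\Delta\|\big)+O(d^{-\delta/2}\log d).$$
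Since $m/N_k=O(d^{-\delta})$, we conclude that $\mathbb E\|\Delta\|=O(d^{-c})$.

**Item 4.** The nonzero spectrum of $\operatorname{Cov}_\xi\Phi(Z_s(x))$ is that of a rotation-invariant kernel operator on the unit sphere of $x^\perp$ which annihilates constants. Each nonzero eigenvalue therefore has multiplicity at least $d-1$. The trace is at most $\kappa(1)$, so
$$\|\operatorname{Cov}_\xi\Phi(Z_s(x))\|\le\kappa(1)/(d-1).\tag{9}$$
By (2) and (3), $\mathbb E\|V_s\|=O(d^{-\ell-1}+\log d/(md))=O(d^{-c}/m)$.

**Item 5.** Put $\Omega(x)=\mathbb E\,\Xi(x,X')^{\otimes2}$, and write
$$\Xi(x,X')=[\Phi(Z_s(x))-\Psi_s(x)]+[\Psi_s(x)-\Psi(x)]-\Psi(X').$$
The second moment of the first term has norm $O(1/d)$, by (9). That of the second has trace $\int \mathcal G(s,s)\,d\nu-\iint \mathcal G\,d\nu\,d\nu=O(d^{-1/2})$, by item 2. That of the third has norm $O(d^{-\ell-1})$, by (2) and Jensen's inequality. Thus $\|\Omega(x)\|=O(d^{-1/2})$. Also, (2) gives $\|\mathbb E\Omega(X)\|=O(d^{-\ell-1})$.

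The average over $a\ne b$ is a mean of averages over $E\times E^c$ with $|E|=\lfloor m/2\rfloor$, so it suffices to treat one such $E$. For $a\in E$, let $A_a=\operatorname{avg}_{b\in E^c}\Xi(x_a,x_b)^{\otimes2}$. Its trace is $O(1)$. The first bound in (3), applied given $x_a$, shows that $\|A_a\|\le d^{-1/3}$ except with superpolynomially small probability.

Given the points in $E^c$, the $A_a$ are i.i.d. with mean $\operatorname{avg}_{b\in E^c}\Omega(x_b)$. Apply the second bound in (3) to the truncated $A_a$, and then to the $\Omega(x_b)$. We get $\mathbb E\|\operatorname{avg}A_a\|=O(d^{-\ell-1}+d^{-1/3}\log d/m)$, as required. ∎

*Proof of Lemma B.1.* **Part (a)** is item 1 of Lemma B.2 with $s=1$.

**Part (b).** By the definition of $\Xi$ and the symmetry of $r$,
$$f_R=\frac1{2\gamma}\sum_av_a\Psi(x_a)+\varepsilon^{-1}\operatorname{avg}r_{ab}\,\Xi(x_a,x_b).$$
By item 5, the last term has norm $O(d^{-c}\sqrt m)$. Items 2 and 3 now give, uniformly in $s$,
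$$\|f_R\|_H=O(\sqrt m),\qquad\big(\langle f_R,\Psi_s(x_a)\rangle_H\big)_a=\frac{\varphi(s)}{2\gamma}\,v+O(d^{-c}).\tag{10}$$
The first bound and (2) give $\|f_R\|_{L^2(\mathbb S)}=o(1)$. Taking $s=1$ gives $f_R|_X=\beta v+o(1)$. Integrating against $\nu$ gives $(\langle f_R,\Psi(x_a)\rangle_H)_a=v/2+o(1)$. Item 5 then yields $Sf_R=Bv+o(1)$.

**Part (c).** Let $w$ be a function with $N_k\mathbb E_\nu[w^2s^k]=O(d^\ell)$. Given $x_a$, the entries of row $a$ of $S(wY)$ are independent, with mean $\mathbb E_\nu[wq_k]Y(x_a)$. Consider the linear map sending $Y\in\mathcal H_k$ to the deviations of the row means from these values. Its expected squared Hilbert–Schmidt norm is at most $N_k\mathbb E_\nu[w^2s^k]/(m-1)=O(d^{-\delta})$. Hence
$$\overline{S(wY)}=\mathbb E_\nu[wq_k]\,Y|_X+o(\|Y\|).\tag{11}$$
Take $w=e_{k,j}$ and use $\mathbb E_\nu[e_{k,j}q_k]\to2^{-k}e_{k,j}(\frac12)$.

**Part (d): Construction of $w$.** We construct $w$, together with a deterministic signed measure $\pi$ on $[0,1]$, with three properties.

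- **(W1)** $\mathbb E_\nu[wq_k]=\mathbf 1_{j=0}+o(1)$, $\mathbb E_\nu[wq_k\varphi]=D_j\varphi+o(1)$, and $\mathbb E_\nu[ws^ke_{k,i}]=D_je_{k,i}+o(1)$ for low $(k,i)$.
- **(W2)** $\mathbb E_\nu[w^2s^k]=O(d^j)$.
- **(W3)** $\mathbb E_\nu[wF]=\int F\,d\pi$. For the dot-product kernel this is required only for polynomials $F$ of degree at most $n_0+\ell$. Moreover, $\int(1+e_{k',j'})\,d|\pi|\le(\log d)^{O(1)}$ for low $(k',j')$.

For the homogeneous kernel, take $w=2^{(k+1)/2}e_{k,0}$, $d\pi=w\,d\nu$ and $\sigma_{k,0}=2^{(k+1)/2}/\mu_{k,0}$. Then $w(\frac12)=2^k$. The properties follow because $\nu$ concentrates at $\frac12$ and its negative moments of any fixed order stay bounded. The formula for $\langle f_L,g\rangle_H$ is exact.

For the dot-product kernel, let $\nu_i$ be the density of $\mathrm{Beta}(\frac{d-1}2+i,\frac{d-1}2+i)$. Define the Jacobi polynomials $J_i=(-1)^i\nu_i^{(i)}/(i!\,\nu_0)$. Differentiation shows that $J_i$ has degree $i$, and that coefficientwise
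$$J_i(s)=\frac{(4d)^i}{i!}\big(s-\tfrac12\big)^i+O(d^{i-1}).$$
Integration by parts gives $\mathbb E_\nu[J_iF]=\frac1{i!}\int F^{(i)}\nu_i\,ds$. In particular, $\mathbb E_\nu J_i^2=O(d^i)$.

Take $w=\sum_{i\le j}D_{j-i}(s^{-k})\,J_i$, which satisfies (W2). By the Leibniz rule,
$$\mathbb E_\nu[wF]=D_j(s^{-k}F)+O\big(d^{-1/2}\|F\|_{C^{j+1}[0,1]}\big),$$
which proves (W1).

The Markov brothers' inequality states that $\|F'\|_\infty\le2n^2\|F\|_\infty$ on $[0,1]$ for polynomials of degree $n$. So on polynomials of degree at most $n_0+\ell$, the functional $F\mapsto\mathbb E_\nu[wF]$ has norm $O(n_0^{2j})$ with respect to $\|\cdot\|_\infty$. The Hahn–Banach and Riesz theorems supply $\pi$.

The coefficients of $w$ are $O(d^j)$, and its leading coefficient $w_j$ is positive and of order $d^j$. Put $\sigma_{k,j}=w_j/\mu_{k,j}$. Since $\mu_{k,j}/\mu_{k,i}=O(1/d)$ for $i<j$, the formula for $\langle f_L,g\rangle_H$ follows. For $j=0$ we have $w=2^k$, which gives the stated value of $\sigma_{k,0}$.

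**Part (d): The three remaining pairings.** We have $\langle By,Sg\rangle_D=\langle y,\overline{Sg}\rangle_m$. The formula for this pairing follows from (11), (W1) and (W2).

For $f_L$, fix a low $(k',j')$ and apply (4) to the matrix $w(s)e_{k',j'}(s)\mathbf Y_{k'}(z)\mathbf Y_k(z)^\top$, evaluated at midpoints. Its expected squared Frobenius norm is $O(d^{k+j+k'})=O(d^{2\ell})$, so the remainder in (4) is $o(1)$. By (W3), the other terms form the $(k',k)$ block of
$$\int e_{k',j'}(s)\,(2C_s-\mathbb EC_s)\,d\pi(s).$$
Here we used that $\mathbb E_\xi P(Z_s(x))$ is a polynomial in $s$ of degree at most $\deg P$, for every polynomial $P$.

By item 1 and (W3), we may replace $C_s$ by its mean at a cost of $o(1)$. By (W1), the block is then $\mathbf 1_{k=k'}(D_je_{k,j'})I+o(1)$. Summing over $(k',j')$ proves the formula for $\langle Sf_L,Sg\rangle_D$.

For $f_R$, apply (4) to $w(s)\,\Phi(z)\otimes\mathbf Y_k(z)$ and pair the result with $f_R\otimes Y$. The remainder has root mean square norm $O(d^{\ell/2}/m)$. Since $\|f_R\|_H=O(\sqrt m)$, it contributes $o(1)$. By (2) and (W3), the mean term is at most $(\log d)^{O(1)}\sqrt{m/d^{\ell+1}}=o(1)$. What remains is
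$$2\int\operatorname{avg}_a\mathbb E_\xi\big[f_R(Z_s(x_a))\,Y(Z_s(x_a))\big]\,d\pi(s).$$
Replace each expectation of a product by the product of the expectations. By Cauchy–Schwarz, the error is at most
$$2\|f_R\|_H\int\|V_s\|^{1/2}\|C_s\|^{1/2}\,d|\pi|(s),$$
which is $o(1)$ by items 1 and 4 and (W3). Finally, (10), (W3) and (W1) give
$$2\int q_k(s)\operatorname{avg}_a\langle f_R,\Psi_s(x_a)\rangle_H\,Y(x_a)\,d\pi(s)=\frac{\langle P_kv,Y\rangle}\gamma\int q_k\varphi\,d\pi+o(1)=\frac{D_j\varphi}\gamma\langle P_kv,Y\rangle+o(1).$$

Every random error above is bounded by operator norms that depend only on the inputs. The estimates are therefore uniform in $y$, $r$, $\varepsilon$, $f_L$ and $Y$. ∎

### B.3 Proofs of Proposition 2.3, Theorem 2.4 and Proposition 2.5

*Proof of Proposition 2.3.* The two kernels give the same ERM predictions on $\mathbb S$, so we use the homogeneous one. Take $\varepsilon$ as in Section B.1. The ridge solution $f$ has residual $r=y-f|_X$ with $\|r\|_m\le\sqrt2$, and
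$$\varepsilon f_{k,0}=\mu_{k,0}P_kr\quad(k\le\ell),\qquad f_R=\frac1{\varepsilon m}\sum_ar_a\Phi(x_a).$$
By Lemma B.2 with $s=s'=1$ and by (2), we have $\|f_R\|_{L^2(\mathbb S)}=o(1)$ and $f_R|_X=\kappa_>(1)r/(\varepsilon m)+o(1)$. Note that $P_kr/(\varepsilon m)=f_{k,0}/(m\mu_{k,0})=o(\|f_{k,0}\|)$.

Applying $P_k$ and $\Pi_*$ to $r=y-f|_X$ now yields
$$f_{k,0}=\frac{\mu_k}{\mu_k+\varepsilon}P_ky+o(1),\qquad f_R|_X=\frac{\kappa_>(1)/m}{\kappa_>(1)/m+\varepsilon}\Pi_*y+o(1).$$
Integrating with (5) finishes the proof. ∎

*Proof of Theorem 2.4.* Put $q=1/\beta$. At $t=\tau_*m$ we have $M_k=1-(1-q)^{\theta_k}$, and $\mu_kt\to\infty$ for $k\le\ell$. Theorem 2.2 gives
$$f_t^{mix}|_X=\sum_{k\in\{0,\dots,\ell,*\}}A_k\Pi_ky+o(1),\qquad A_*=1,\qquad A_k=\omega_k+(\beta-\chi_k)M_k\quad(k\le\ell).$$
In particular, $A_0=\omega_0$ and $A_1=1$. Let $\bar y$ be the mean label.

If $\ell=1$, the prediction is $y+(\omega_0-1)\bar y+o(1)$. Its main term has margin at least $2-\sqrt2$ at every point, so the error is $o(1)$.

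Next take the homogeneous kernel with $2\le k\le\ell$, and write $\omega=\omega_k$. Then $\omega\le2^{-1/2}$, $q\le\frac12$ and $\theta_k=1-\omega^2$, so
$$A_k=\frac{1-(1-\omega q)(1-q)^{1-\omega^2}}q.$$
We have $(1-q)^{\omega^2}\ge1-2(\log2)\,\omega^2q\ge1-\omega q$, which gives $A_k\ge1$. By Bernoulli's inequality,
$$(1-\omega q)(1-q)^{1-\omega^2}\ge(1-q)^{1+\omega-\omega^2}\ge(1-q)^{5/4}\ge1-\tfrac54q,$$
which gives $A_k\le\frac54$. By Lemma B.1(a), we can therefore write
$$f_t^{mix}|_X=\tfrac98y+\big(\sqrt2-\tfrac98\big)\bar y+e,\qquad\|e\|_m^2\le\frac{1-\bar y^2}{64}+o(1).$$

Let $b=8\sqrt2-9$. A misclassified point has $8|e_a|\ge9-b|\bar y|$. Moreover,
$$(9-b|\bar y|)^2-(81-b^2)(1-\bar y^2)=(b-9|\bar y|)^2\ge0.$$
The error is thus at most $1/(81-b^2)+o(1)$. Since $81-b^2=144\sqrt2-128>75$, the claim follows.

For the dot-product kernel, $\varphi(s)$ is a nonnegative combination of the functions $(2s)^n$ with $n>\ell$. The Taylor polynomial of $(2s)^n$ at $\frac12$ of degree $j<n/2$ takes the value $\sum_{i\le j}\binom ni\le2^{n-1}$ at $s=1$. Hence $0\le\chi_k\le\beta$. Since $M_k\le q$, every $A_k$ lies in $[1,2]$. It follows that $\|f_t^{mix}|_X-\frac32y\|_m\le\frac12+o(1)$, and the error is at most $\frac19+o(1)$.

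For the converse, draw i.i.d. labels independently of the inputs, with $\mathbb P(y_a=1)=\frac34$. Then $P_0y\to\frac12$, and $\mathbb E\|P_ky\|^2=N_k/m\to0$ for $1\le k\le\ell$. By Proposition 2.3, for $1\le t=o(m)$ the vector $f_t^{erm}|_X$ is within $o(1)$ of a constant that is at least $(1-e^{-c_0})/2$. All but $o(m)$ of the negative examples are therefore misclassified. ∎

*Proof of Proposition 2.5.* Here $P_0y=o(1)$ and $P_1y=\sqrt{2d/\pi}\,x^{(1)}+o(1)$, where $x^{(1)}$ is the first coordinate; see (12) below. We have $M_1=0$, while $M_k(\tau m)\to1$ as $\tau\to\infty$ for $k\in\{2,\dots,\ell,*\}$.

By Theorem 2.2, up to an error in $\|\cdot\|_m$ that vanishes in the iterated limit,
$$y_af^{mix}_{\tau m}(x_a)=\beta-(\beta-1)\sqrt{2/\pi}\,\big|\sqrt d\,x_a^{(1)}\big|.$$
The empirical distribution of $\sqrt d\,x_a^{(1)}$ converges to $\mathcal N(0,1)$, which has no atoms. The formula follows. ∎

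## C Full Proofs for Section 3

### C.1 Proof of Theorem 3.1

Let $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$ and $Z=\lambda X+(1-\lambda)X'$. By symmetry, $h(Z)=\mathbb E[\lambda\eta(X)\mid Z]/\mathbb E[\lambda\mid Z]$.

Fix $X=x$. Each $z$ in the open ball arises from a unique pair $(\lambda,x')$. Put $a=1-\langle x,z\rangle=(1-\lambda)(1-\langle x,x'\rangle)$. Then
$$\lambda=\frac{1-|z|^2}{2a},\qquad1-\lambda=\frac{|x-z|^2}{2a}.$$
The Jacobian of $(\lambda,x')\mapsto z$ is $(1-\lambda)^{d-1}(1-\langle x,x'\rangle)=(1-\lambda)^{d-2}a$. The joint density of $(X,Z)$, weighted by $\lambda$, is therefore proportional to
$$\frac{\lambda^\alpha(1-\lambda)^{\alpha+1-d}}a\ \propto\ (1-|z|^2)^\alpha\,|x-z|^{2\alpha+2-2d}\,a^{d-2-2\alpha}.$$
For $\alpha=\frac d2-1$, its dependence on $x$ is $|x-z|^{-d}$. After normalization this is the Poisson kernel of the ball, which proves the first claim.

For $\lambda=\frac12$, conditionally on $Z=rx$, the point $X$ is uniform on $\{u\in\mathbb S:\langle u,x\rangle=r\}$. The Funk–Hecke formula gives $h(rx)=Q_k(r)\eta(x)$, and $Q_k(r)=r^k+O_k(1/d)$. ∎

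### C.2 Proof of Theorem 3.2

Since $t=o(m)$, every $M_k(t)$ is $o(1)$, and so is $1-e^{-\kappa_>(1)t/m}$. Also, $\mu_kt\to\infty$ for $k\le n$, and $\mu_kt\to0$ for $n<k\le\ell$. As $\omega_k=1$, Theorem 2.2 and Proposition 2.3 show that both flows equal $\sum_{k\le n}P_ky+o(1)$ in both norms.

For i.i.d. examples, $P_ky=\operatorname{avg}_ay_aN_kQ_k(\langle x_a,\cdot\rangle)$ on $\mathbb S$. This is an average of i.i.d. terms whose mean is the projection $\eta_k$ of $\eta$ onto $\mathcal H_k$. Hence
$$\mathbb E\|P_ky-\eta_k\|^2\le\frac{N_k\,\mathbb Ey_1^2}m=O(d^{-\delta})\qquad(k\le\ell).\tag{12}$$
Since $\sum_{k\le n}\eta_k$ is the best approximation to $\eta$ of degree at most $n$, the proof is complete. ∎
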